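# Lower Bounds for Incentive Selection with Nonlinear Queries in Hierarchical Convex Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how accurately one common incentive can steer the average input of lower-level model predictive controllers with private, $m$-strongly convex costs. Thirugnanam and Sreenath guarantee an error of $\bar\theta/m$, where $\bar\theta$ bounds the linear terms by which the costs differ. We give a deterministic leader the incentive behind their guarantee and $k$ further rounds. In all rounds but the last, it may query each follower with a separate incentive, which can be nonconvex and discontinuous. The last incentive is common and convex, with curvature at most $Q$. We consider targets at distance at least $2\bar\theta/m$ from the boundary of the input set.

For two followers in any dimension $n\ge6$, reducing the worst-case error to $\epsilon\bar\theta/(m+Q)$ takes $\Theta(1/\epsilon)$ rounds when $1/n\le\epsilon\le1$, and $\Theta(n\log(1/\epsilon))$ rounds when $\epsilon\le n^{-2}$. If a linear price of norm at most $R$ attains the target and $n\ge6k$, the minimax error is $\Theta(\min\{\bar\theta/((m+Q)k),\,R/(mk^2)\})$. All these rates are attained by adjusting only a linear price on top of a fixed quadratic. For nonsmooth final incentives, we show that exact steering of two followers in dimension $n\ge6$ can be guaranteed within a fixed number of rounds if and only if the marginal price may jump by $2\bar\theta$.

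**Index Terms:** Model predictive control, incentive Stackelberg games, oracle complexity, convex analysis, nonlinear pricing.

## I. Introduction

A hierarchical controller often cannot command the inputs of its subsystems and must influence them through prices. In the formulation of Thirugnanam and Sreenath [1], a bilevel model predictive controller (the BiMPC, or leader) adds an incentive to the costs of lower-level controllers (the LoMPCs, or followers). It observes their optimal inputs and then adjusts the incentive. For a population that shares one incentive, [1, Lem. 3] bounds the distance between the average input and the leader's target by $\bar\theta/m$. The leader must tighten its own constraints by this amount [1, Thm. 4].

The leader can try to do better by using more rounds or more elaborate incentives. The second option looks powerful, because a nonlinear incentive makes the follower solve an optimization problem of the leader's choice. With a single follower, one steep quadratic brings the reply close to the target and reveals a linear price that supports this reply. In this paper, we show that this advantage disappears in the worst case once there are two followers.

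### A. Related Work

*1) Incentive Selection:* Incentive controllability goes back to [2]. Linear prices that induce a target can be learned from best responses by dual gradient methods [1], [3], and market-clearing prices can be found by cutting planes [4]. Linear-convex incentives are analyzed in [1, Thm. 3], without a rate. Item-price and bundle-price queries for indivisible goods are compared in [5]. Recent work on adaptive incentives [6], [7] studies regret, a different criterion.

*2) First-Order Complexity:* The reply to a linear price is a gradient of a dual function. For gradient queries, the rates $1/k$, $1/k^2$ and $\exp(-\Theta(k/n))$ are known [8]–[11]. Those lower bounds do not cover nonlinear incentives, since the point at which the dual gradient is revealed then depends on the private cost.

*3) Distributed and Proximal Lower Bounds:* The closest works are [12] and [13]. Arjevani and Shamir [12] divide a chain of terms between two machines. They impose a span condition and exclude nonconvex local problems, noting that these can break their bounds. Woodworth and Srebro [13] treat general algorithms with Euclidean proximal queries. Both results require the dimension to grow with the number of rounds.

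We borrow the alternation between two parties from these works and the resisting oracle from [8]. Our potential function is inspired by Vaidya's volumetric barrier [14], which we use on the adversary's side. We know of no earlier matching lower bound for arbitrary incentive queries.

### B. Contributions

Our lower bounds concern deterministic leaders and targets at distance at least $2\bar\theta/m$ from the boundary of the input set.

(a) We reduce arbitrary incentive queries to a game played with halfspaces (Lem. 1).

(b) For an even number $M$ of followers and $n\ge2k(M+1)$, we prove a lower bound with explicit constants (Thm. 2). For final incentives of bounded curvature, it is tight in all parameters.

(c) For two followers and every $n\ge6$, we prove a lower bound of order $k^{-1}\exp(-Ck/n)$, unless the final marginal price may jump by $2\bar\theta$ (Thm. 3). This is our main result. It shows that the cutting-plane rate cannot be improved even by a logarithmic factor.

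The matching upper bounds (Thm. 1) are applications of known algorithms.

### C. Paper Structure

Sec. II states the problem, and Sec. III gives the upper bounds. Sec. IV constructs the hard costs, and Sec. V proves the lower bounds. Sec. VI discusses electric vehicle (EV) charging, and Sec. VII concludes.

### D. Notations

The norm $\|\cdot\|$ is Euclidean, and $\|x\|_A^2=\langle x,Ax\rangle$. The function $\mathcal I_{\mathcal W}$ is zero on $\mathcal W$ and $+\infty$ elsewhere, and $t_+=\max\{t,0\}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. It is sublinear if it is convex and positively homogeneous. The letters $c,C,C_0,C_1$ denote positive absolute constants.

## II. Background and Problem Formulation

### A. Convex Analysis

If $G$ is closed, proper and $\mu$-strongly convex, its conjugate $G^*$ is $(1/\mu)$-smooth, and $\nabla G^*(x)$ minimizes $G-\langle x,\cdot\rangle$. An $L$-smooth convex function $F$ with minimizer $\lambda^*$ satisfies $\|\nabla F(\lambda)\|^2\le L\langle\nabla F(\lambda),\lambda-\lambda^*\rangle$. The following results are used only for the upper bounds.

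**Proposition 1.** *Let $F$ be convex, $L$-smooth and bounded below, and let $j\ge0$.*

1. *[10, Thm. 6.1] From $\lambda_0$, $j$ gradient evaluations yield a point with $\|\nabla F(\lambda)\|^2\le4L(F(\lambda_0)-\inf F)/(j+1)^2$.*
2. *[15, Thm. 4.4] If $\lambda^*$ minimizes $F$, then $j$ gradient evaluations yield a point with $F(\lambda)-F(\lambda^*)\le2L\|\lambda_0-\lambda^*\|^2/(j+1)^2$.*
3. *[16] A halfspace whose boundary contains the centroid of a convex body contains at most $0.64$ of its volume.*

### B. Motivating Example

A grid operator wants a fleet of EVs to follow an average charging profile. Each vehicle has a private battery cost and its own state of charge. Before committing, the operator may ask any vehicle what it would do under a hypothetical contract. The contract finally offered must be the same for everyone, and its marginal price must not vary too sharply. Any remaining mismatch has to be absorbed by storage.

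### C. Incentive Selection Problem

Each of $M$ followers chooses an input sequence $w\in\mathbb R^n$. We use the cost model of [1, Assumptions 1, 2 and 4].

**Assumption 1** (LoMPC costs). *Follower $i$ has cost $g(w)+\langle\theta^i,w\rangle$, where its type satisfies $\|\theta^i\|\le\bar\theta$, with $\bar\theta>0$. The function $g$ is closed, proper, $m$-strongly convex, and subdifferentiable on its domain $\mathcal W$. The target is $0$, with $g(0)=0$ and $0\in\partial g(0)$. The leader knows $m$, $\mathcal W$ and the types, but not $g$.*

The normalization means that the leader already knows a linear incentive that steers a follower of type zero to the target, and that this incentive has been added to $g$. This is the incentive used in [1, Lem. 3]. Granting it only strengthens the lower bounds.

**Definition 1** (Admissible tariff). Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing. A convex function $p:\mathbb R^n\to\mathbb R$ is *admissible* if

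$$\|\xi-\xi'\|\le\omega(\|w-w'\|)\qquad\text{for all }\xi\in\partial p(w),\ \xi'\in\partial p(w').\tag{1}$$

The linear part of a tariff is unrestricted. The choice $\omega(r)=Qr$ bounds its curvature by $Q$, and $\omega(0)>0$ permits jumps in the marginal price. We define

$$\rho(r)=mr+\tfrac12\omega(2r),\qquad D(t)=\min\{r\ge0:\rho(r)\ge t\}.\tag{2}$$

For $\omega(r)=Qr$, this gives $D(t)=t/(m+Q)$.

**Definition 2** (Minimax error). A *query* is a lower semicontinuous function $p:\mathbb R^n\to\mathbb R\cup\{\infty\}$ that has an affine minorant and is finite somewhere on $\mathcal W$. Follower $i$ replies with a minimizer of $g+\langle\theta^i,\cdot\rangle+p$.

In each of rounds $1,\dots,k-1$, the leader sends each follower its own query and observes all replies. In round $k$, it sends one admissible tariff to everyone. The *error* is the norm of the average reply in this last round.

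We write $\mathcal E_k(\infty)$ for the infimum, over deterministic adaptive leaders, of the worst-case error over all instances of Assumption 1 and all ways of breaking ties. For $0<R<\infty$, $\mathcal E_k(R)$ is the same quantity for instances in which some linear incentive $\langle\lambda^*,\cdot\rangle$ with $\|\lambda^*\|\le R$ has error zero.

Ties do not occur for convex queries. The lower bounds use one further assumption.

**Assumption 2** (Interior target). *The set $\mathcal W$ is closed and convex, and contains the ball of radius $2\bar\theta/m$ about the target.*

## III. Upper Bounds from Linear Price Updates

In this section, we fix the quadratic part of the incentive and update only its linear part.

**Theorem 1** (Achievable error). *Under Assumption 1, for all $n,M,k\ge1$ and $R\in(0,\infty]$,*

$$\mathcal E_k(R)\le\min\Big\{\frac{3D(\bar\theta)}{k},\ \ 10D(\bar\theta)\exp\Big(-\frac{k}{5n}\Big),\ \ \frac{12R}{mk^2}\Big\}.$$

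*Proof.* Write $D=D(\bar\theta)$. If $D=0$, then $\omega(0)\ge2\bar\theta$. The tariff $\bar\theta\|w\|$ is then admissible and makes every reply zero. Otherwise, put $Q=\omega(2D)/(2D)$ and $\mu=m+Q=\bar\theta/D$, and define

$$p_\lambda(w)=\langle\lambda,w\rangle+\frac Q2\|w\|^2,\qquad F(\lambda)=\frac1M\sum_i\Big(g+\frac Q2\|\cdot\|^2\Big)^*(-\lambda-\theta^i).\tag{3}$$

The function $F$ is convex and $(1/\mu)$-smooth, and $-\nabla F(\lambda)$ is the average reply to $p_\lambda$. Since $g(0)=0$ and $g\ge\frac m2\|\cdot\|^2$, we have $F\ge0$ and $F(0)\le\bar\theta^2/(2\mu)$.

The replies to $p_\lambda$ are within $2D$ of each other. Let $\mathcal C$ be a closed convex set of diameter at most $2D$ that contains them. The convex tariff $p_\lambda-\frac Q2\operatorname{dist}(\cdot,\mathcal C)^2$ has gradient $\lambda+Q\operatorname{proj}_{\mathcal C}$, so it induces the same replies. It is admissible because concavity gives $Q\min\{r,2D\}\le\omega(r)$. Thus the last round can reproduce the replies to any queried $p_\lambda$.

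For $\lambda=0$, we can take $\mathcal C$ to be the ball of radius $D$ about $0$ without a query. This gives error at most $D$ and proves the first two bounds for $k=1$.

For the first bound with $k\ge2$, apply Prop. 1(1) with $j=k-2$ and query the resulting price. The error is at most $\sqrt2D/(k-1)\le3D/k$.

For the second bound, let $\epsilon=2\exp(-(k-1)/(5n))$. We may assume $\epsilon\le1$, since otherwise error $D$ suffices. The function $\hat F=F+\frac{\epsilon^2}{2\mu}\|\cdot\|^2$ is $(2/\mu)$-smooth, and its minimizer satisfies $\|\hat\lambda\|\le\bar\theta/\epsilon$.

Run $k-1$ steps of the center-of-gravity method [17] on $\hat F$, starting from the ball of radius $2\bar\theta/\epsilon$ about $0$. We have $0.64^{k-1}<(\epsilon^2/2)^n$. By Prop. 1(3), some query $\lambda_j$ and some $\lambda$ within $\epsilon\bar\theta$ of $\hat\lambda$ therefore satisfy $\langle\nabla\hat F(\lambda_j),\lambda-\lambda_j\rangle\ge0$. Hence

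$$\tfrac\mu2\|\nabla\hat F(\lambda_j)\|^2\le\langle\nabla\hat F(\lambda_j),\lambda_j-\hat\lambda\rangle\le\epsilon\bar\theta\|\nabla\hat F(\lambda_j)\|.$$

It follows that $\|\nabla F(\lambda_j)\|\le4\epsilon D\le10D\exp(-k/(5n))$. The leader reproduces its best query.

For the third bound, use (3) with $Q=0$, so that $F$ has a minimizer of norm at most $R$. As in [11], run Prop. 1(2) and then Prop. 1(1), dividing the $k-1$ queries as evenly as possible. The resulting linear tariff has error at most $8\sqrt2R/(mk^2)$. ∎

So the error $\bar\theta/m$ can be reduced at the standard first-order rates. We next show that richer queries do not improve these rates.

## IV. Hard LoMPC Costs

In this section, we construct costs that hide a profitable trade between two followers. Lem. 1 answers queries so that no reply makes this trade. Lem. 2 shows that an admissible tariff with small error must realize much of its gain.

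Fix a unit vector $e$. Let $s(w)=\langle e,w\rangle$, and let $P$ be the orthogonal projection onto $E=e^\perp$. The followers have the two types $\theta^\pm=\mp\bar\theta e$.

**Definition 3** (Cutting game). At step $t=1,\dots,T$, the *builder* announces $\nu_t\in E$. The *cutter* then announces at most $b$ vectors in $E$, called cuts. For each such cut $r$, all later announcements must satisfy $\langle\nu_j-\nu_t,r\rangle\ge0$.

Fix $\eta,\Lambda>0$, a closed strongly convex function $g_0$ with domain $\mathcal W$, and a finite convex function $h_0$. A play of the game defines

$$\ell_t(w)=(-1)^t\eta\,s(w)-\Lambda\langle\nu_t,w\rangle,\qquad h_t=\max\{h_0,\ell_1,\dots,\ell_t\},\qquad g=g_0+h_T.\tag{4}$$

**Lemma 1** (Answering arbitrary queries). *Let $T$ be even, and fix a builder strategy that obeys Def. 3. Suppose the leader adaptively issues $T/2$ batches of at most $b$ queries. The queries can be answered so that every reply $w$ is optimal for the final cost (4) and satisfies*

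$$h_T(w)\ge\eta|s(w)|-\Lambda\langle\nu_T,w\rangle.\tag{5}$$

*Proof.* Each batch uses two steps, $t$ and $t+1$, with $t$ odd. Suppose $\nu_t$ has been announced. For a query $p$ to follower $i$, put $f=g_0+\langle\theta^i,\cdot\rangle+p$. All minimizers below exist by lower semicontinuity and coercivity.

Let $\tilde h$ be the function that $h_{t+1}$ would equal if $\nu_{t+1}=\nu_t$, and let $\tilde w$ minimize $f+\tilde h$. The cutter plays $P\tilde w$ for every query in the batch. The builder then announces $\nu_{t+1}$, and the cut gives $h_{t+1}(\tilde w)\le\tilde h(\tilde w)$.

Let $w$ minimize $f+h_{t+1}$. If $\langle\nu_{t+1}-\nu_t,w\rangle<0$, then

$$(f+h_{t+1})(w)\ge(f+\tilde h)(w)\ge(f+\tilde h)(\tilde w)\ge(f+h_{t+1})(\tilde w).$$

In this case $\tilde w$ is also a minimizer, and we replace $w$ by $\tilde w$. We reply with $w$, and the cutter plays $Pw$ at step $t+1$.

For all $j\ge t+1$, we now have $\langle\nu_t,w\rangle\le\langle\nu_{t+1},w\rangle\le\langle\nu_j,w\rangle$. Since $t$ and $t+1$ have opposite parities,

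$$\max\{\ell_t(w),\ell_{t+1}(w)\}\ge\eta|s(w)|-\Lambda\langle\nu_j,w\rangle\ge\ell_j(w).$$

Taking $j=T$ gives (5). The same inequalities give $h_T(w)=h_{t+1}(w)$. As $h_T\ge h_{t+1}$ everywhere, $w$ minimizes $f+h_T$. ∎

**Lemma 2** (Gains from trade). *Let Assumption 2 hold, and let $g=\frac m2\|\cdot\|^2+h+\mathcal I_{\mathcal W}$ with $h$ finite and sublinear. Let $w^\pm=\bar w\pm v$ be the replies of the two types to a common finite convex tariff $p$. Put $X=\frac12(h(w^+)+h(w^-))$. Then $\|v\|\le\bar\theta/m$ and*

$$0\le X-h(\bar w)\le\bar\theta s(v).\tag{6}$$

*If $p$ is admissible and $\|\bar w\|<\bar\theta/m$, then every $v'\in\mathbb R^n$ satisfies*

$$X-h(\bar w)\le\frac{h(v')+h(-v')}2+\bar\theta s(v-v')+\rho(\|v'\|)\min\{\|v'\|,\|v'-v\|\}.\tag{7}$$

*Proof.* The bound on $v$ follows from strong convexity, and $X\ge h(\bar w)$ follows from convexity. Let $q=p+\frac m2\|\cdot\|^2$ and $\psi(u)=\frac12(q(\bar w+u)+q(\bar w-u))$. The function $\psi$ is convex and even, so $\psi(v)\ge\psi(0)$.

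Compare the reply $w^\pm$ with the alternative $\bar w\pm v'$, and average the two inequalities. By sublinearity,

$$X+\psi(v)-\bar\theta s(v)\le h(\bar w)+\frac{h(v')+h(-v')}2+\psi(v')-\bar\theta s(v').$$

The alternative $v'=0$ is feasible and gives (6). If $\|\bar w\|<\bar\theta/m$, both replies are interior to $\mathcal W$. They are then unconstrained minimizers, so the comparison holds for every $v'$.

By (1), $\psi$ has a subgradient at $v'$ of norm at most $\rho(\|v'\|)$. Therefore $\psi(v')-\psi(u)\le\rho(\|v'\|)\|v'-u\|$. Using this with $u=0$ and $u=v$ proves (7). ∎

It remains to design the builder. Its aim is to keep a vector $z$ along which $\langle\nu_t,z\rangle$ alternates in sign. Moving along $z$ then offsets the terms $(-1)^t\eta s$ in (4), which creates the hidden trade.

## V. Lower Bounds for Multiple Lower-level MPCs

### A. Long Horizons

When the dimension is large, the builder can use a new direction at every step.

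**Theorem 2** (Lower bound for long horizons). *Let Assumptions 1 and 2 hold, let $M$ be even, and let $n\ge2k(M+1)$. For every $a\in[\frac12,1)$ and $R\in(0,\infty]$,*

$$\mathcal E_k(R)\ge\min\Big\{\frac{(1-a)^{3/2}D(a\bar\theta)}{16k},\ \frac{R}{64mk^2}\Big\}.$$

*Proof.* Put $d=D(a\bar\theta)$. We may assume $d>0$, so that $\rho(d)=a\bar\theta$ and $d\le a\bar\theta/m$. Give each type to half of the followers, and take $T=2k$ and $b=M$.

The builder plays $\nu_t=u_1+\dots+u_t$. Here $u_t$ is a unit vector orthogonal to $e$, to the earlier $u_j$, and to all earlier cuts. It exists because $1+(T-1)(M+1)<n$. Define

$$z=-u_1+2\sum_{t=2}^T(-1)^tu_t,\qquad\beta=\sqrt{\frac{1-a}{a(4T-3)}},\qquad\zeta=e+\beta z.$$

Then $\langle\nu_t,z\rangle=(-1)^t$, $\beta\le1$ and $\|\zeta\|^2=1/a$. Apply Lem. 1 with $\eta=2\bar\theta$, $\Lambda=\eta/\beta$, $h_0=0$, and

$$g_0(w)=\frac m2\|w\|^2+\bar\theta(|s(w)|-Z)_++\mathcal I_{\mathcal W}(w),\qquad Z=\min\Big\{\frac{a\bar\theta}m,\ \frac{R}{4m\beta T^{3/2}}\Big\}.$$

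Every $\ell_t$ vanishes at $\zeta$. The cost satisfies Assumption 1 because $g\ge0=g(0)$. Appendix A gives a linear price of norm at most $R$ with error zero.

Consider the last round, with the notation of Lem. 2 and $h=h_T$. We may assume $\|\bar w\|<\bar\theta/m$, since otherwise the claim holds. Put $S=\frac12(|s(w^+)|+|s(w^-)|)$, so that $S\ge s(v)$.

The function $h+\Lambda\langle\nu_T,\cdot\rangle$ is a maximum of linear functions with gradients $\Lambda\nu_T$ and $\Lambda((-1)^t\beta e+\nu_T-\nu_t)$. All these gradients have norm at most $\Lambda\sqrt T$. Together with (5), this gives

$$\Lambda\sqrt T\,\|\bar w\|\ge2\bar\theta S-(X-h(\bar w)).\tag{8}$$

Suppose first that $S\ge Z/2$. Apply (6), treating the convex term $\bar\theta(|s|-Z)_+$ as part of the tariff. The right side of (8) is then at least $\bar\theta Z/2$, so

$$\|\bar w\|\ge\frac{\beta Z}{4\sqrt T}\ge\min\Big\{\frac{\sqrt{1-a}\,d}{8T},\ \frac R{16mT^2}\Big\}.$$

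Suppose next that $S<Z/2$. The term $\bar\theta(|s|-Z)_+$ vanishes near both replies, so they remain optimal when it is removed. Apply (7) with $v'=d\sqrt a\,\zeta$, for which $\|v'\|=d$ and $h(\pm v')=0$. The right side of (8) is then at least $\bar\theta d(\sqrt a-a)\ge\bar\theta d\sqrt a(1-a)/2$. Hence $\|\bar w\|\ge(1-a)^{3/2}d/(8T)$. ∎

### B. Fixed Horizons

When $k$ exceeds $n$, no unused directions remain. The next lemma shows that the builder can still keep alternating, losing only a constant factor per $n$ steps.

**Lemma 3** (Alternation in fixed dimension). *Let $n\ge6$, $b=1$ and $T\ge1$. For an absolute constant $C_1\ge1$, put $L=C_1T$ and $\gamma=C_1^{-1}\exp(-C_1T/n)$. The builder has a strategy such that, after every play, some $z\in E$ satisfies*

$$\|z\|\le1,\qquad\|\nu_t\|\le L,\qquad\gamma\le(-1)^t\langle\nu_t,z\rangle\le1\qquad(t=1,\dots,T).\tag{9}$$

*Proof.* See Appendix B. ∎

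**Theorem 3** (Lower bound in fixed dimension). *Let Assumptions 1 and 2 hold, with $M=2$ and $n\ge6$. For all $k\ge1$ and $a\in[\frac12,1)$,*

$$\mathcal E_k(\infty)\ge c\,(1-a)^3\,\frac{D(a\bar\theta)}{k}\exp\Big(-\frac{Ck}{n}\Big).$$

*Proof.* We may assume $d=D(a\bar\theta)>0$. Treat the $2k$ queries, including the two in the last round, as batches of size one. Use Lem. 3 with $T=4k$, and define

$$\eta=\frac{(1-a)\bar\theta}3,\qquad m'=m+\frac\eta d,\qquad K=\frac{2\bar\theta^2}\eta,\qquad\Lambda=\frac{8K}\gamma.$$

Apply Lem. 1 with $g_0=\frac{m'}2\|\cdot\|^2+\mathcal I_{\mathcal W}$ and $h_0(w)=\Lambda\|Pw\|$. The resulting cost satisfies Assumption 1.

We use Lem. 2 with $h=h_T$ and with $m'$ in place of $m$. The function $\rho$ becomes $\tilde\rho(r)=\rho(r)+\eta r/d$, and $\tilde\rho(d)=\bar\theta-2\eta$. Since $\bar\theta/m'\ge d$, we may assume $\|\bar w\|<\bar\theta/m'$. Put $\sigma=s(v)$.

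First, the tariff cannot bring the followers together. Take $v'=de$ in (7). Since $h(\pm de)=\eta d$, we obtain $0\le\bar\theta\sigma-\eta d$. With $\|v\|\le\bar\theta/m'$, this gives

$$\eta d/\bar\theta\le\sigma\le\bar\theta d/\eta.$$

Second, compare the replies with the hidden trade $v'=\sigma e+\frac{\eta\sigma}{2\Lambda}z$. We have $h_0(v')\le\eta\sigma/2$ and

$$\ell_t(v')=(-1)^t\eta\sigma\Big(1-\tfrac12(-1)^t\langle\nu_t,z\rangle\Big).$$

By (9), $h(\pm v')\le\eta\sigma(1-\gamma/2)$. Also, $\|v'\|\le2\sigma\le2\bar\theta d/\eta$, so concavity gives $\tilde\rho(\|v'\|)\le(2\bar\theta/\eta)\tilde\rho(d)\le K$.

Since $h\ge h_0$, we have $\Lambda\|Pv\|\le X$, and hence $\|v'-v\|\le(\eta\sigma/2+X)/\Lambda$. Inequality (7) becomes

$$X-h(\bar w)\le\eta\sigma\Big(1-\frac\gamma2\Big)+\frac\gamma8\Big(\frac{\eta\sigma}2+X\Big).$$

On the other hand, (5) gives $X\ge\eta\sigma-\Lambda L\|\bar w\|$, and (4) gives $h(\bar w)\le2\Lambda L\|\bar w\|$. Combining these three inequalities yields $3\Lambda L\|\bar w\|\ge\frac5{16}\gamma\eta\sigma$. Therefore

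$$\|\bar w\|\ge\frac5{768}\Big(\frac\eta{\bar\theta}\Big)^3\frac{\gamma^2}{L}\,d.$$

Substituting $\eta$, $\gamma$ and $L$ completes the proof. ∎

### C. Optimal Rates

**Corollary 1** (Bounded curvature). *Let Assumptions 1 and 2 hold, and let $\omega(r)=Qr$ with $Q\ge0$.*

1. *If $M$ is even and $n\ge2k(M+1)$, then $\mathcal B/91\le\mathcal E_k(R)\le12\mathcal B$, where*
$$\mathcal B=\min\Big\{\frac{\bar\theta}{(m+Q)k},\ \frac R{mk^2}\Big\}.$$
2. *Let $M=2$ and $n\ge6$. The least $k$ with $\mathcal E_k(\infty)\le\epsilon\bar\theta/(m+Q)$ is $\Theta(1/\epsilon)$ for $1/n\le\epsilon\le1$. It is $\Theta(n\log(1/\epsilon))$ for $0<\epsilon\le n^{-2}$. The implied constants are absolute.*

*Proof.* The upper bounds follow from Thm. 1. The first lower bound is Thm. 2 with $a=\frac12$.

For the second, Thm. 3 gives $\epsilon\ge c\exp(-Ck/n)/k$, after adjusting $c$. If $k\le n$, then $k=\Omega(1/\epsilon)$, which suffices in both ranges. If $k>n$, the claim for $\epsilon\ge1/n$ is immediate. Moreover, $k\le n\exp(k/n)$ then gives $\log(1/(n\epsilon))=O(k/n)$. For $\epsilon\le n^{-2}$, the left side is at least $\frac12\log(1/\epsilon)$. ∎

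The term $R/(mk^2)$ does not involve $Q$. Once it is the smaller term, purely linear prices are optimal up to an absolute constant.

**Corollary 2** (Threshold for exact steering). *Let Assumptions 1 and 2 hold, with $M=2$ and $n\ge6$. If $\omega(0)\ge2\bar\theta$, then $\mathcal E_1(\infty)=0$. Otherwise, $\mathcal E_k(\infty)>0$ for every $k$, and $\mathcal E_k(\infty)=\exp(-\Theta(k/n))$ as $k\to\infty$.*

*Proof.* If $\omega(0)\ge2\bar\theta$, then $D(\bar\theta)=0$. Otherwise, $D(a\bar\theta)>0$ for $a$ close to $1$. Apply Thms. 1 and 3. ∎

**Remark 1** (Linear-convex incentives). The lower bounds use (1) only at the points $\bar w\pm v'$, which lie in the ball of radius $3\bar\theta/m$. Consider the incentives $\langle\lambda,\phi(w)\rangle$ of [1, Def. 3], with a fixed continuously differentiable $\phi$ and a fixed bound on $\|\lambda\|$. On that ball, their gradients have a common concave modulus of continuity with $\omega(0)=0$. Thus Thms. 2 and 3 apply to every such family, whatever rule is used to update $\lambda$.

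### D. Scope and Limitations

The lower bounds are worst-case statements about deterministic leaders. The hard cost is nonsmooth and depends on the leader and on $k$. We do not treat $n\le5$. For $n^{-2}<\epsilon<n^{-1}$, our bounds on the number of rounds can differ by a factor of $O(\log n)$. For general $\omega$, the lower bounds involve $D(a\bar\theta)$ and the upper bound involves $D(\bar\theta)$, so we do not determine the constants near the threshold of Cor. 2.

## VI. Example: Dynamic Price Control for EV Charging

In the model of [1, Sec. VI], $\bar\theta/m=\sqrt N\Delta y_0$. Here $N$ is the horizon and $\Delta y_0$ is half the range of the initial states of charge. The operator reserves storage in proportion to this quantity.

The two nonnegative linear price vectors of that model can implement any linear incentive. Starting from the incentive for a vehicle of type zero, Thm. 1 with $\omega=0$ gives error at most $3\sqrt N\Delta y_0/k$. The feasibility proof of [1, Thm. 4] uses only the error bound, so the reserve can be multiplied by $3/k$.

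For long horizons and targets satisfying Assumption 2, Thm. 2 shows that the assumptions of [1] allow no better order in $k$. A faster guarantee in that regime must use additional structure, such as the separability of the battery cost.

## VII. Conclusions

In this paper, we bounded what a deterministic leader can gain from nonlinear queries when heterogeneous followers must share the final tariff. For interior targets and tariffs of bounded curvature, linear price updates attain the optimal order in the regimes of Cor. 1. For two followers in dimension at least six, the cutting-plane rate is asymptotically optimal unless the tariff has a kink large enough to make the followers act identically. Randomized leaders and smooth private costs remain open.

## Appendix: Proofs

### A. A Linear Price with Zero Error for Thm. 2

Put $y_t=\nabla\ell_t/\Lambda=(-1)^t\beta e-\nu_t$ and $\alpha_t=\langle u_{t+1}-u_t,z\rangle$, with $u_{T+1}=0$. Then $\sum_t|\alpha_t|=4T-3$ and

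$$\zeta=\frac ea+\beta\sum_t\alpha_ty_t.$$

Indeed, the components along each $u_j$ agree by telescoping. The components along $e$ then agree because both sides have inner product $1/a$ with $\zeta$.

Define $\lambda^*=-mZ\beta\sum_t|\alpha_t|y_t$. It satisfies

$$\|\lambda^*\|\le mZ\beta(4T-3)\sqrt{T+1}\le4mZ\beta T^{3/2}\le R.$$

The formula for $\zeta$ gives

$$\pm mZ\zeta+\sum_tmZ\beta(|\alpha_t|\mp\alpha_t)y_t\pm\Big(\bar\theta-\frac{mZ}a\Big)e+\theta^\pm+\lambda^*=0.$$

The coefficients in the sum are nonnegative and total at most $2mZ\beta(4T-3)\le\Lambda$. All pieces of $h_T$, including zero, are active at $\pm Z\zeta$. The sum therefore belongs to $\partial h_T(\pm Z\zeta)$.

Since $0\le\bar\theta-mZ/a\le\bar\theta$, the third term is a subgradient of $\bar\theta(|s|-Z)_+$ at $\pm Z\zeta$. These two points lie in $\mathcal W$, so they are the replies to $\lambda^*$. Their average is zero. ∎

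### B. Proof of Lem. 3

All vectors below lie in $E$, which has dimension $n-1$. The builder keeps two finite lists $\mathcal Z$ and $\mathcal N$ of affine functions, both initially empty. They record the constraints on the final vector $z$ and on future announcements, respectively. For a list $\mathcal L$ whose functions are positive at $x$, put

$$H_{\mathcal L}(x)=I+\sum_{f\in\mathcal L}\frac{\nabla f\,\nabla f^\top}{f(x)^2}.$$

A *state* is a tuple $(z,\nu,A,B,\tau)$, with $\tau>0$, that satisfies three conditions.

- **(i)** The functions in $\mathcal Z$ are positive at $z$, those in $\mathcal N$ are positive at $\nu$, and $\langle\nu,z\rangle=0$.
- **(ii)** $A\succeq H_{\mathcal Z}(z)$ and $B\succeq H_{\mathcal N}(\nu)$.
- **(iii)** For all $x$ and $y$,
$$|\langle x,y\rangle|\le\tau\|x\|_A\|y\|_B,\qquad|\langle x,\nu\rangle|\le\tau\|x\|_A,\qquad|\langle z,y\rangle|\le\tau\|y\|_B.$$

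Its potential is

$$\Psi=\log\det A+\log\det B+\|z\|^2+\|\nu\|^2+9\log\tau.$$

Let $\chi_1\ge\chi_2\ge\cdots$ be the singular values of $A^{-1/2}B^{-1/2}$. By (ii) and (iii), they are at most $\min\{1,\tau\}$. We have $\det A\det B=\prod_i\chi_i^{-2}$ and $2(n-1)-9\ge n/6$. Hence

$$\Psi\ge\|z\|^2+\|\nu\|^2+\frac n6\Big(\log\frac1\tau\Big)_+.\tag{10}$$

Let $\Psi_t^*$ be the infimum of $\Psi$ over all states for the lists after step $t$. The state $(0,0,I,I,1)$ shows that $\Psi_0^*=0$. We prove that the builder can ensure $\Psi_t^*\le\Psi_{t-1}^*+C_0$. Before step $t$, it selects a state with $\Psi\le\Psi_{t-1}^*+1$.

*Step 1: Three singular values are large.* Choose an $A$-orthonormal basis $(x_i)$ and a $B$-orthonormal basis $(y_i)$ with $\langle x_i,y_i\rangle=\chi_i$ and $\langle x_i,y_j\rangle=0$ for $i\ne j$. Suppose $\chi_3<\tau/4$. Replace $A$, $B$ and $\tau$ by

$$A+16\Big(Ax_1x_1^\top A+Ax_2x_2^\top A+\frac{\nu\nu^\top}{\tau^2}\Big),\qquad B+\frac{16zz^\top}{\tau^2},\qquad\frac\tau4.$$

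This is again a state. The first two updates divide $\chi_1$ and $\chi_2$ by $\sqrt{17}$, and the other two enforce the remaining inequalities of (iii).

Each of the four updates multiplies a determinant by at most $17$. The potential therefore changes by at most $4\log17-9\log4<-1$, a contradiction. Thus $\chi_3\ge\tau/4$, and in particular $\tau\le4$.

*Step 2: Pairs with a prescribed inner product.* Given $\iota\in\mathbb R$ and two homogeneous linear conditions on $(x,y)$, there is a pair that meets the conditions and satisfies

$$\langle x,y\rangle=\iota,\qquad\|x\|_A=\|y\|_B\le2\sqrt{|\iota|/\tau}.$$

To see this, take $x=\sum_{i\le3}\xi_ix_i$ and $y=\pm\sum_{i\le3}\xi_iy_i$, using the sign of $\iota$. The two conditions leave a nonzero $\xi\in\mathbb R^3$. By Step 1, $|\langle x,y\rangle|\ge\tau\|\xi\|^2/4$, so it suffices to rescale $\xi$.

*Step 3: Moving the state.* Call $(x,y)$ a *move* if $\|x\|_A,\|y\|_B\le\frac14$ and $\langle\nu+y,z+x\rangle=0$. For $f\in\mathcal Z$, put $\varepsilon_f=\langle\nabla f,x\rangle/f(z)$. By (ii),

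$$\|x\|^2+\sum_f\varepsilon_f^2\le\tfrac1{16}.$$

So the functions in $\mathcal Z$ remain positive at $z+x$. The matrix $A'=A+H_{\mathcal Z}(z+x)-H_{\mathcal Z}(z)$ dominates both $H_{\mathcal Z}(z+x)$ and $\frac{16}{25}A$. Define $B'$ in the same way. The three constants in (iii) grow by a factor of at most $25/16$, so $(z+x,\nu+y,A',B',2\tau)$ is a state.

Let $\pi_f=\|\nabla f\|_{A^{-1}}^2/f(z)^2$, which lies in $[0,1]$. We use concavity of $\log\det$ and the inequality $(1+\varepsilon)^{-2}\le1-2\varepsilon+5\varepsilon^2$ for $|\varepsilon|\le\frac14$. They give

$$\log\det A'-\log\det A\le-2\sum_f\pi_f\varepsilon_f+5\sum_f\varepsilon_f^2.$$

The same estimate holds for $B'$. Since $2\cdot\frac5{16}+9\log2<7$, the new potential is at most

$$\Psi+J(x,y)+7,\tag{11}$$

where $J$ is a linear functional that depends only on the selected state and the lists. The selected state is within $1$ of the infimum, so $J\ge-8$ on all moves.

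*Step 4: Correcting a small displacement.* Let $\kappa=2^{-8}$, and call $(x,y)$ *small* if $\|x\|_A,\|y\|_B\le\kappa$. For a small pair, (i) and (iii) give $|\langle\nu+y,z+x\rangle|\le3\kappa\tau$. Step 2 supplies a *correction* $(x',y')$ with

$$\langle\nu+y,x'\rangle+\langle y',z+x\rangle=0,\qquad\langle x',y'\rangle=-\langle\nu+y,z+x\rangle,$$

and one further linear condition may be imposed on it. Since $\kappa+2\sqrt{3\kappa}<\frac14$, both $(x+x',y+y')$ and $(x-x',y-y')$ are moves.

Averaging over these two moves gives $J(x,y)\ge-8$. The same argument for $(-x,-y)$ gives $J(x,y)\le8$. Therefore

$$J(x\pm x',y\pm y')=2J(x,y)-J(x\mp x',y\mp y')\le24.$$

By (11), either corrected move raises the potential by at most $31$.

*Step 5: Playing step $t$.* Put $\delta_t=\kappa^2\tau/32$. By Step 2, choose $(x,y^0)$ with $\|x\|_A,\|y^0\|_B\le\kappa/2$ such that

$$\langle\nu,x\rangle+\langle y^0,z\rangle=0,\qquad\langle x,y^0\rangle=2(-1)^t\delta_t.$$

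The builder announces $\nu_t=\nu+y^0$. By (ii), the functions in $\mathcal N$ are positive at $\nu_t$, so all earlier cuts are respected. Moreover, $(-1)^t\langle\nu_t,z+x\rangle=2\delta_t$.

Let $r$ be the cut. We may assume $r\ne0$, by substituting an arbitrary nonzero cut otherwise. Put

$$y=y^0+\frac\kappa2\,\frac{B^{-1}r}{\|r\|_{B^{-1}}}.$$

The pair $(x,y)$ is small. Choose a correction with the additional condition $\langle\nu_t,x'\rangle=0$, and choose its sign so that $\langle y',r\rangle\ge0$. Make the move $(x+x',y+y')$, and then extend the lists:

- add $(-1)^t\langle\nu_t,\cdot\rangle-\delta_t$ and $3\delta_t-(-1)^t\langle\nu_t,\cdot\rangle$ to $\mathcal Z$;
- add $\langle\cdot-\nu_t,r\rangle$ to $\mathcal N$.

At the new points, the first two functions equal $\delta_t$, and the third is at least $\frac\kappa2\|r\|_{B^{-1}}$. So (i) holds. We restore (ii) by adding the three new rank-one terms to $A'$ and $B'$, which preserves (iii).

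By (iii), $\|\nu_t\|_{A^{-1}}\le2\tau$. Each new term therefore has the form $uu^\top$, where $u$ has norm at most $64/\kappa^2$ in the $A^{-1}$ or $B^{-1}$ norm, as appropriate. Since $A'\succeq\frac{16}{25}A$ and $B'\succeq\frac{16}{25}B$, each term raises $\Psi$ by at most an absolute constant. This proves $\Psi_t^*\le\Psi_{t-1}^*+C_0$.

*Step 6: Conclusion.* After step $T$, select one more state within $1$ of the infimum, and take its vector $z$. Every selected state has potential at most $C_0T+1$. By (10), $z$ and all the $\nu_t$ have norm at most $U=\sqrt{C_0T+1}+1$.

Inequality (10) and Step 1 also show that, at every step,

$$\exp\big(-6(C_0T+1)/n\big)\le\tau\le4.$$

The list $\mathcal Z$ gives $\delta_t\le(-1)^t\langle\nu_t,z\rangle\le3\delta_t\le1$. Finally, $U$ is known in advance, so the builder can announce $U\nu_t$ in place of $\nu_t$ and use $z/U$ in place of $z$. This preserves the cuts and the inner products, and it gives (9) for a sufficiently large absolute constant $C_1$. ∎

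## References

[1] A. Thirugnanam and K. Sreenath, "Dynamic incentive selection for hierarchical convex model predictive control," arXiv:2502.04642, 2025.

[2] Y.-C. Ho, P. B. Luh, and G. J. Olsder, "A control-theoretic view on incentives," *Automatica*, vol. 18, 1982.

[3] A. Roth, J. Ullman, and Z. S. Wu, "Watch and learn: Optimizing from revealed preferences feedback," in *Proc. STOC*, 2016.

[4] R. Paes Leme and S. C.-W. Wong, "Computing Walrasian equilibria: Fast algorithms and structural properties," *Math. Program.*, vol. 179, 2020.

[5] L. Blumrosen and N. Nisan, "On the computational power of demand queries," *SIAM J. Comput.*, vol. 39, 2009.

[6] G. Vasileiou, L. Zhang, and S. Zhang, "A no-regret framework for adaptive incentive design," arXiv:2606.02529, 2026.

[7] A. Güçlü, S. Bose, and T. Başar, "Learning under bounded manipulation for quadratic incentive design," arXiv:2611.26736, 2026.

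[8] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[9] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, 1992.

[10] D. Kim and J. A. Fessler, "Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions," *J. Optim. Theory Appl.*, vol. 188, 2021; arXiv:1803.06600.

[11] Y. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky, "Primal-dual accelerated gradient methods with small-dimensional relaxation oracle," *Optim. Methods Softw.*, vol. 36, 2021.

[12] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[13] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[14] P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Math. Program.*, vol. 73, 1996.

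[15] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[16] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, 1960.

[17] A. Yu. Levin, "On an algorithm for the minimization of convex functions," *Soviet Math. Dokl.*, vol. 6, 1965.
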